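\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{Lem}{Lemma}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\Trace}{\operatorname{Tr}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\Cql}{C_{q,l}(X\rangle Y)}

\begin{document}

\title{Bounding Quantum Models of Classical Channels:\\
A short proof of the reverse Holevo converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many independent uses of a classical channel with finite alphabets can be
simulated by storing the inputs in a quantum memory and then measuring it. A
theorem of Loomis, Mahoney, Aghamohammadi, and Crutchfield says that the error
stays away from zero when the memory rate is a fixed amount below a quantum
analogue of Wyner's common information. We give a short, elementary proof. An
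explicit family of models shows that this common information is at most the
ordinary mutual information, and a trace inequality rules out rates below the
mutual information. The proof needs neither strong subadditivity nor a reduction
from block models to single-letter models. It also shows that the error at such
rates approaches its maximum exponentially fast. Combined with Holevo's bound,
the construction shows that the two informations are equal.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Quantum hardware can simulate some classical random systems with less memory
than classical hardware needs. Stochastic processes are a well-studied example
\cite{Gu12}. A more basic one is a single channel, whose input is written into a
quantum state and whose output is read off by a measurement. Loomis, Mahoney,
Aghamohammadi, and Crutchfield \cite{Loom20} asked how small this state can be
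made, and named the question the \emph{reverse Holevo problem}.

For a classical memory and many uses of the channel, the answer is Wyner's
common information \cite{Wyne75}. Reference \cite{Loom20} defines a quantum
analogue $C_{q,l}$, as an infimum over models of every finite dimension. Its
Theorem 1 states that arbitrarily accurate simulation requires a memory rate of
at least $C_{q,l}$.

The proof given there, the only one we know of, follows Wyner's. It uses strong
subadditivity to split a block model into approximate single-letter models, and
then perturbs these into exact ones. Both steps are delicate. The cost of a
model depends on the eigenvectors of its states, which change in passing from a
block to one letter. The perturbation, in turn, must be controlled uniformly in
the dimension.

Our proof needs neither step, because it estimates $C_{q,l}$ directly. Section
\ref{sec:notation} sets out the definitions, and Sec.~\ref{sec:cost} shows the
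following for any channel with finite alphabets and any input distribution:
\begin{enumerate}
\item Exact models come arbitrarily close in cost to the mutual information, so
that $C_{q,l}\le I(X:Y)$.
\item At rates a fixed amount below $I(X:Y)$, the error is bounded away from
zero at every block length, and it tends exponentially to its maximum.
\end{enumerate}
The theorem follows at once. Beyond linear algebra, the tools are the law of
large numbers and H\"older's inequality.

The first statement is, to our knowledge, new, but its ingredients have
precedents. Ancillas built from many copies of a state appear in entanglement
catalysis \cite{Duan05} and in convex splitting \cite{Ansh17}. That a symmetric
eigenvector, observed at one site, displays an average over all sites is the
mechanism of weak eigenstate thermalization \cite{Biro10,Mori16}. Reference
\cite{Dabe26} studies how that effect depends on the basis chosen in a
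degenerate eigenspace.

The second statement is of a familiar kind. Its weak form is the commuting case
of the Holevo lower bound on mixed-state compression \cite{Horo98,Barn01}. We
prove it in full, by combining Nayak's trace bound \cite{Naya99} with a H\"older
estimate in the manner of Arimoto's strong converse \cite{Arim73}.

\section{Notation and definitions}
\label{sec:notation}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and
logarithms are natural. We write $H$ for Shannon entropy, $I$ for mutual
information, and $S(\rho)=-\Trace\rho\log\rho$ for von Neumann entropy.

\subsection{Classical channels}

Fix a channel $\PP(y|x)$ from $\mathcal X$ to $\mathcal Y$ and an input
distribution $\PP(x)$. They determine random variables $XY$ with distribution
$\PP(x,y)$. For words $u\in\mathcal X^n$ and $v\in\mathcal Y^n$, we set
$\PP(u,v)=\prod_{\ell=1}^n\PP(u_\ell,v_\ell)$.

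\subsection{Quantum models and their costs}

The definitions here are those of Ref.~\cite{Loom20}. A \emph{quantum model} of
the channel consists of states $\rho_x$ and a positive-operator-valued measure
(POVM) $\{E_y\}$ such that:
\begin{align*}
\Trace(E_y\rho_x)=\PP(y|x)~.
\end{align*}
Its average state is $\rho=\sum_x\PP(x)\rho_x$, and its \emph{Holevo
information} is:
\begin{align*}
I_\chi=S(\rho)-\sum_x\PP(x)S(\rho_x)~.
\end{align*}
Diagonalize each state as $\rho_x=\sum_j\lambda_{j|x}\proj{j,x}$, and regard the
eigenvector label as a random variable $J$ with:
\begin{align*}
\PP(x,j,y)=\PP(x)\,\lambda_{j|x}\braket{j,x|E_y|j,x}~.
\end{align*}
The \emph{conditional measurement information} is:
\begin{align*}
I_\mu=I(Y:J|X)=H(Y|X)-H(Y|JX)~.
\end{align*}
We call $I(XY:\rho)=I_\chi+I_\mu$ the \emph{cost} of the model. The quantum
common information is its infimum over all models:
\begin{align*}
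\Cql=\inf\,(I_\chi+I_\mu)~.
\end{align*}

If some $\rho_x$ has a repeated nonzero eigenvalue, then $I_\mu$ can depend on
the choice of eigenbasis, which Ref.~\cite{Loom20} leaves open. Otherwise the
cost is unambiguous, and we call the model \emph{nondegenerate}. We will bound
$C_{q,l}$ using nondegenerate models, so our results hold however the choice is
made.

A \emph{quantum $(n,M,\epsilon)$-model} consists of states $\rho_u$ for
$u\in\mathcal X^n$ and a POVM $\{E_v:v\in\mathcal Y^n\}$, on a space of
dimension $M$, such that the distribution:
\begin{align*}
\Ph(u,v)=\PP(u)\Trace(E_v\rho_u)
\end{align*}
satisfies $\|\Ph-\PP\|_1<\epsilon$. Its \emph{rate} is $\frac1n\log M$.
Reference \cite{Loom20} also requires the average state to be maximally mixed.
We do not need that restriction.

\subsection{Example}

Take the binary symmetric channel with flip probability $0<p<1/2$. One model
samples the output in advance and stores it. Its states are
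$D_0=\mathrm{diag}(1-p,p)$ and $D_1=\mathrm{diag}(p,1-p)$, and
$I_\chi=I(X:Y)$. However, $J$ determines $Y$, so $I_\mu=H(Y|X)$ is as large as
it can be.

Now append two registers in the fixed state $D_0\otimes D_1$, and let the
measurement ignore them. This leaves $I_\chi$ unchanged. Whatever the input, one
of the new registers is in the same state as the original. On that pair,
$\ket{01}$ and $\ket{10}$ share the eigenvalue $p(1-p)$, so we may use the
eigenvectors $(\ket{01}\pm\ket{10})/\sqrt2$ in their place. Each of these yields
a fair bit when measured, and $I_\mu$ falls by $2p(1-p)\log2$.

\section{Quantum Model Cost}
\label{sec:cost}

With more copies, the effect in the example makes $I_\mu$ as small as we like,
for every channel.

\subsection{Single-shot: Approaching the mutual information}

\begin{Lem}
\label{lem:models}
For every $\eta>0$ there is a nondegenerate quantum model with
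$I_\chi+I_\mu<I(X:Y)+\eta$. Hence $\Cql\le I(X:Y)$.
\end{Lem}

\begin{proof}
Let $D_x=\sum_y\PP(y|x)\proj{y}$. For $k\ge2$, consider the model:
\begin{align*}
\rho_x=D_x\otimes\sigma~,\qquad E_y=\proj{y}\otimes\openone~,
\end{align*}
where $\sigma=\bigotimes_{x'\in\mathcal X}D_{x'}^{\otimes(k-1)}$. Since $\sigma$
does not depend on $x$, its entropy cancels from the Holevo information:
\begin{align*}
I_\chi=H(Y)-H(Y|X)=I(X:Y)~.
\end{align*}

Fix $x$. The state $\rho_x$ is diagonal in the basis of strings over
$\mathcal Y$. Its first register, together with the $k-1$ registers of $\sigma$
labeled $x'=x$, holds $k$ independent samples from $\PP(\cdot|x)$. Put two
strings in the same class if they differ by a permutation of these $k$ entries.
The strings in a class $K=\{w_1,\dots,w_m\}$ are equally probable. Thus the
Fourier vectors:
\begin{align*}
\frac1{\sqrt m}\sum_{b=1}^m e^{2\pi\mathrm{i}ab/m}\ket{w_b}~,
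\qquad a=1,\dots,m~,
\end{align*}
are orthonormal eigenvectors of $\rho_x$, and their eigenvalues add up to the
probability of $K$. Take these vectors, over all classes, as the eigenbasis.

Each of them puts equal weight on the strings of $K$. Measuring it therefore
returns the first entry of a uniformly random string in $K$. The law of this
entry is the empirical distribution of the $k$ samples, which is common to all
strings in $K$. Consequently:
\begin{align*}
H(Y|J,X=x)=\mathbb{E}\,H(T_k)~,
\end{align*}
where $T_k$ is the empirical distribution of $k$ independent samples from
$\PP(\cdot|x)$. As $H$ is bounded and continuous, the law of large numbers gives
$\mathbb{E}\,H(T_k)\to H(Y|X=x)$. So we can fix $k$ with $I_\mu<\eta/2$.

It remains to lift the degeneracies. For each $x$, number the chosen
eigenvectors with nonzero eigenvalue as $j=1,2,\dots$. Append a qubit that the
measurement ignores, and replace $\rho_x$ by:
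\begin{align*}
\sum_j\proj{j,x}\otimes\mathrm{diag}\big(\lambda_{j|x}-jt,\;jt\big)~.
\end{align*}
The displayed eigenvalues are affine in $t$ with distinct slopes. For all small
$t>0$ they are positive and distinct. Tracing out the qubit returns $\rho_x$, so
this is a nondegenerate model. Each eigenvector has been split into two with the
same output distribution and the same total weight, so $I_\mu$ is unchanged.
Finally, the dimension is now fixed, so $I_\chi\to I(X:Y)$ as $t\to0$. Choose
$t$ with $I_\chi<I(X:Y)+\eta/2$.
\end{proof}

\subsection{Asymptotics: The converse}

We now turn to block models. The only quantum fact needed is that
$\Trace(E\rho)\le\Trace E$ for a positive operator $E$ and a state $\rho$.

\begin{The}
\label{thm:main}
Fix a channel with finite alphabets, an input distribution, and $\delta>0$.
There is a $\theta\in(0,1)$ such that, for every $n\ge1$, each quantum
$(n,M,\epsilon)$-model with $\frac1n\log M\le\Cql-\delta$ has:
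\begin{align*}
\epsilon>2(1-\theta^n)~.
\end{align*}
In particular, $\epsilon>\Delta:=2(1-\theta)>0$.
\end{The}

The last assertion is Theorem 1 of Ref.~\cite{Loom20}.

\begin{proof}
Write $I=I(X:Y)$. By Lemma~\ref{lem:models}, $M\le e^{n(I-\delta)}$. In what
follows, sums over pairs run over the support of $\PP$, on which we define:
\begin{align*}
L(u,v)=\frac{\PP(u|v)}{\PP(u)}~.
\end{align*}
Under the simulated distribution, $L$ is small on average:
\begin{align}
\sum_{u,v}\Ph L&=\sum_{u,v}\PP(u|v)\Trace(E_v\rho_u)\nonumber\\
&\le\sum_v\Trace E_v=M~.
\label{eq:trace}
\end{align}
Under the true distribution, its moments factor:
\begin{align}
\sum_{u,v}\PP L^{-r}=\phi(r)^n~,
\label{eq:moment}
\end{align}
where $\phi(r)=\sum_{x,y}\PP(x,y)\big(\PP(x|y)/\PP(x)\big)^{-r}$. Here
$\phi(0)=1$ and $\phi'(0)=-I$. So $g(r)=e^{r(I-\delta)}\phi(r)$ has $g(0)=1$ and
$g'(0)=-\delta$. Fix $r>0$ with $g(r)<1$, and set $\theta=g(r)^{1/(1+r)}$. These
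choices depend only on $\PP(x,y)$ and $\delta$.

At each point of the support:
\begin{align*}
\min\{\Ph,\PP\}\le\Ph^{\frac r{1+r}}\,\PP^{\frac1{1+r}}
=(\Ph L)^{\frac r{1+r}}(\PP L^{-r})^{\frac1{1+r}}~.
\end{align*}
Summing, and applying H\"older's inequality with Eqs.~\eqref{eq:trace} and
\eqref{eq:moment}, gives:
\begin{align*}
\sum_{u,v}\min\{\Ph,\PP\}\le\big(M^r\phi(r)^n\big)^{\frac1{1+r}}\le\theta^n~.
\end{align*}
The minimum vanishes off the support, and so:
\begin{equation*}
\epsilon>\|\Ph-\PP\|_1=2-2\sum_{u,v}\min\{\Ph,\PP\}\ge2(1-\theta^n)~.
\end{equation*}
\end{proof}

\subsection{Equality with the mutual information}

The theorem used only an upper bound on $C_{q,l}$. That bound is exact.

\begin{Cor}
For every channel with finite alphabets and every input distribution,
$\Cql=I(X:Y)$.
\end{Cor}

\begin{proof}
Holevo's bound \cite{Hole73} states that if $Y$ is the outcome of a POVM applied
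to the ensemble $\{\PP(x),\rho_x\}$, then $I(X:Y)\le I_\chi$. Since $I_\mu\ge0$,
every model costs at least $I(X:Y)$. Lemma~\ref{lem:models} gives the reverse
inequality for the infimum.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The proof is short because $C_{q,l}$ behaves differently from Wyner's quantity,
despite their similar forms. Appending independent noise to a classical memory
$Z$ changes neither $I(X:Z)$ nor $I(Y:Z|X)$. Appending it to a quantum memory
creates degenerate eigenspaces. Within these, the eigenvectors can be chosen,
separately for each input, to reveal almost nothing about the output.

This settles two concerns raised in Ref.~\cite{Loom20}: that $C_{q,l}$ might be
hard to compute, and that it is not symmetric in $X$ and $Y$. For finite
alphabets it has a closed form, and it is symmetric even though its definition
is not. By the same token, it gives no better lower bound than the mutual
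information. We have not addressed the third concern, achievability. The models
of Lemma~\ref{lem:models} have small cost but large dimension, so they do not
show that the rate $I(X:Y)$ can be attained.

\end{document}
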